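# A Time Hierarchy for Reducts of Finitely Bounded Homogeneous Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky and Mottet reduced the constraint satisfaction problem (CSP) of every finite-signature reduct of a finitely bounded homogeneous structure to a finite-domain CSP. Their reduction takes polynomial time, with a degree that depends on the template. We prove, without complexity-theoretic assumptions, that this dependence cannot be removed. For every rational $q>1$ we construct a template that meets their tractability conditions and whose CSP has deterministic time exponent exactly $q$ on random access machines. We also construct a template with an NP-complete CSP whose fastest deterministic many-one reductions to finite-domain CSPs have exponent exactly $q$. In terms of the number $n$ of variables and the parameter $m\ge 4$ of their reduction, the worst-case cost of passing to the finite lies between $n^{m-1-o(1)}$ and $n^{m+o(1)}$. In contrast, one exponent suffices for the whole tractable side of their dichotomy for reducts of unary structures.

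## 1. Introduction

Constraint satisfaction problems (CSPs) are usually classified up to polynomial-time reductions. Over finite domains this classification is complete: a CSP is in P if its template has a Taylor polymorphism, and is NP-complete otherwise [Bul17, Zhu17]. Bodirsky [Bod26] recently showed that a single exponent, namely 6, suffices up to logarithmic factors for all finite templates with a Taylor polymorphism.

A dichotomy is also conjectured for reducts of finitely bounded homogeneous structures [BPP21]. A main source of algorithms for this class is the reduction to finite-domain CSPs of Bodirsky and Mottet [BM18, Theorem 3.1]. They used it to show that suitable *canonical* polymorphisms imply tractability, and to prove the conjecture for reducts of unary structures. The reduction turns an instance with $n$ variables into one with about $n^m$ variables, where $m$ depends on the template. In this paper we determine how much of this cost can be avoided by any other reduction or algorithm.

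For a structure $\mathbb A$ with a finite relational signature, called the *template*, $\operatorname{CSP}(\mathbb A)$ is the following problem.

**Input.** A finite structure $\mathbb X$ with the signature of $\mathbb A$, given as a list of its elements (variables) and tuples (constraints).

**Question.** Is there a homomorphism from $\mathbb X$ to $\mathbb A$?

We write $n$ for the number of variables and $N$ for the total number of variables and constraints. Time is measured on random access machines, and $\tilde O$ hides polylogarithmic factors. Unless stated otherwise, algorithms are deterministic and reductions are deterministic many-one reductions.

For example, the CSP of the homogeneous universal $K_k$-free graph asks whether a graph has no loop and no $k$-clique. Its exponent is believed to grow with $k$, but a proof would separate P from NP. Our first result gives templates whose exponents can be determined unconditionally.

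**Theorem 1.1.** *Let $q>1$ be rational. There is a finite-signature reduct $\mathbb A_q$ of a finitely bounded homogeneous structure $\mathbb B_q$ with the following properties.*

1. *$\mathbb A_q$ has a binary polymorphism that is canonical with respect to $\operatorname{Aut}(\mathbb B_q)$ and acts on types as a semilattice operation.*
2. *$\operatorname{CSP}(\mathbb A_q)$ can be solved in time $\tilde O(N^q)$.*
3. *Every language decidable in time $\tilde O(L^q)$ on inputs of length $L$ reduces to $\operatorname{CSP}(\mathbb A_q)$ in time $\tilde O(L)$.*
4. *For no $\varepsilon>0$ can $\operatorname{CSP}(\mathbb A_q)$ be solved in time $O(N^{q-\varepsilon})$.*

By the first item, these templates meet the tractability conditions of [BM18, Section 4], and the associated finite-domain CSPs can be solved in linear time. So those conditions imply no bound on the exponent, and the result of [Bod26] does not lift to infinite domains.

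For templates with NP-complete CSPs we obtain the exact cost of reducing to an arbitrary finite template.

**Theorem 1.2.** *Let $q>1$ be rational. There is a finite-signature reduct $\mathbb A_q^+$ of a finitely bounded homogeneous structure whose CSP is NP-complete and reduces to 3-SAT in time $\tilde O(N^q)$. For no $\varepsilon>0$ does it reduce to a finite-domain CSP in time $O(N^{q-\varepsilon})$.*

Let $m\ge3$. We say that a reduct $\mathbb A$ of a finitely bounded homogeneous structure $\mathbb B$ has *parameter $m$* if all relations of $\mathbb A$ and $\mathbb B$ have arity less than $m$ and all bounds of $\mathbb B$ have at most $m$ elements. These are the values of $m$ admitted in [BM18, Theorem 3.1]. We determine the best possible degree up to an additive error of one.

**Theorem 1.3.** *Let $m\ge4$.*

1. *The CSP of every template with parameter $m$ reduces to a finite-domain CSP in time $\tilde O(N+n^m)$. There is such a template for which time $\tilde O(N+n^{m-1-\varepsilon})$ does not suffice, for any $\varepsilon>0$.*
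2. *If a template with parameter $m$ has a canonical polymorphism acting on types as a semilattice operation, then its CSP can be solved in time $\tilde O(N+n^m)$. There is such a template for which time $\tilde O(N+n^{m-1-\varepsilon})$ does not suffice, for any $\varepsilon>0$.*

Reducts of unary structures behave differently. Combining [BM18] with [Bod26] gives one exponent for the whole tractable side of their dichotomy (Corollary 6.2).

The closest earlier work is the following.

1. There are $\omega$-categorical templates with CSPs complete for many classes above P [GJKMP22, GR26]. Those results do not address the degree of a polynomial running time.
2. Adachi, Iwata and Kasai [AIK84] derived polynomial lower bounds for pebble games from the time hierarchy theorem. Berkholz [Ber13] transferred them to the $k$-consistency test, with the template as part of the input. We follow the same general plan. Their bounds are for multitape Turing machines and lose a constant factor in the exponent; for example, Berkholz obtains exponent $(k-3)/12$ against an upper bound of $2k$. Our bounds are tight and hold for a fixed template. Since the complement of $\operatorname{CSP}(\mathbb A_q)$ is defined by a Datalog program, every rational $q>1$ is also the exact time exponent of a fixed Boolean Datalog query.
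3. Heath, Kolesnikov and Ostrovsky [HKO23] and Heath [Hea23] showed that circuits with cycles simulate random access machines with polylogarithmic overhead. We take two ideas from them: memory whose cells are read only once, and a network that routes each request before the next one is known. We need a very uniform version of this simulation and therefore prove it in full.

Our strategy is as follows. The templates have hidden relations of arity $r$, whose tuples are controlled by input relations on $s$ coordinates at a time. A fractional edge cover gives the upper bound with exponent $r/s$ (Section 3). For the lower bound, an instance of size $N$ must describe a computation with about $N^{r/s}$ steps. We first express the computation by polylogarithmically many clause patterns that are repeated over a hypercube (Section 4). We then translate these patterns into an instance (Section 5). The theorems are assembled in Section 6.

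## 2. Notation

Let $[r]=\{1,\dots,r\}$. For an $r$-tuple $\bar x$ and $J\subseteq[r]$, the subtuple indexed by $J$ is $\bar x_J$. The tuple $\bar x[i\leftarrow y]$ is obtained by replacing the $i$th entry by $y$.

All signatures are finite and relational. A *reduct* of $\mathbb B$ is a structure on the same domain whose relations are first-order definable in $\mathbb B$. A structure is *homogeneous* if all isomorphisms between its finite substructures extend to automorphisms. Its *bounds* are the minimal finite structures that do not embed into it. It is *finitely bounded* if it has finitely many bounds up to isomorphism.

The *free amalgam* of two structures that agree on their intersection is their union, with no further tuples. We use Fraïssé's theorem in the following form [Hod97]. Suppose that the finite models of a universal sentence are closed under free amalgams. Then they are exactly the finite structures that embed into a certain countable homogeneous structure, and every countable model embeds into that structure.

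A *polymorphism* of $\mathbb A$ is a homomorphism from a finite power of $\mathbb A$ to $\mathbb A$. The *type* of a tuple in a homogeneous structure $\mathbb B$ is the set of atomic formulas it satisfies, including equalities. An operation is *canonical* with respect to $\operatorname{Aut}(\mathbb B)$ if, when it is applied componentwise to tuples, the types of the arguments determine the type of the result. It then acts on the types of $k$-tuples, for every $k$.

Our machines are word random access machines with the usual instructions and with words of $O(\log L)$ bits on inputs of length $L$. A nondeterministic machine may also guess bits, and its time bound applies to all runs. For polynomial time bounds, and up to polylogarithmic factors, the deterministic model is equivalent to the logarithmic-cost model of [CR73]. In the same sense, the nondeterministic model is equivalent to nondeterministic multitape Turing machines [GS89]. The time hierarchy theorems therefore give the following.

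**Theorem 2.1** ([CR73, Coo73]). *Let $1\le p<q$ be rational. Some language can be decided in time $\tilde O(L^q)$ but not in time $\tilde O(L^p)$. The same holds for nondeterministic time.*

For upper bounds we use two further results.

**Theorem 2.2** ([AGM13, NPRR18]). *Fix a conjunction of atomic formulas. Suppose that its atoms have non-negative weights with sum $q$, such that the atoms containing any given variable have total weight at least $1$. Then the conjunction has $O(N^q)$ satisfying assignments in a structure of size $N$, and they can be listed in time $\tilde O(N^q)$.*

**Theorem 2.3** ([Bod26, Theorem 1.1]). *The CSP of a finite structure with a Taylor polymorphism can be solved in time $\tilde O(N^6)$. This applies in particular if the structure has a Siggers polymorphism.*

Horn-SAT can be solved in linear time [DG84]. So can the CSP of a fixed finite structure with a semilattice polymorphism, by arc consistency [JCG97]. In 3-SAT we allow clauses with at most three literals.

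## 3. The Templates

Fix integers $r>s\ge2$. Throughout, $J$ ranges over the $s$-element subsets of $[r]$. The *input symbols* are:

- symbols $I_J$ and $G_J$ of arity $s$;
- symbols $W_J^{i,a,c}$ of arity $s+1$, for $i\in J$ and $a,c\in\{0,1,2\}$;
- unary symbols $E$ and $D$.

There are also three *hidden symbols* $P_0,P_1,P_2$ of arity $r$. Consider the following universally quantified axioms, where $\bar x=(x_1,\dots,x_r)$, $i\in[r]$ and $a,c\in\{0,1,2\}$.

$$
\begin{aligned}
&\text{(A1)}&& \bigwedge_J I_J(\bar x_J)\ \Rightarrow\ P_0(\bar x)\\
&\text{(A2)}&& P_a(\bar x)\wedge\bigwedge_{J\not\ni i}G_J(\bar x_J)\wedge\bigwedge_{J\ni i}W^{i,a,c}_J(\bar x_J,y)\ \Rightarrow\ P_c(\bar x[i\leftarrow y])\\
&\text{(A3)}&& P_1(\bar x)\wedge P_2(\bar x)\ \Rightarrow\ P_0(\bar x)\\
&\text{(A4)}&& P_0(\bar x)\wedge E(x_1)\ \Rightarrow\ \bot\\
&\text{(A5)}&& P_0(\bar x)\wedge D(x_1)\ \Rightarrow\ P_1(\bar x)\vee P_2(\bar x)
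\end{aligned}
$$

Since $s\geq2$, any two variables of an axiom occur together in an atom of its premise. This is a standard way to obtain amalgamation; compare the complete clauses in [Ryd26].

**Lemma 3.1.** *The finite models of (A1)–(A4) are closed under free amalgams, and so are the finite models of (A1)–(A5).*

*Proof.* Consider an assignment that satisfies the premise of an axiom in a free amalgam. Any two of its values occur together in a tuple of a relation. Hence all its values lie in one of the two amalgamated structures. The premise holds there, and so does the conclusion. ∎

Let $\mathbb B_{r,s}$ and $\mathbb B^+_{r,s}$ be the resulting homogeneous structures for (A1)–(A4) and (A1)–(A5), respectively. Let $\mathbb A_{r,s}$ and $\mathbb A^+_{r,s}$ be their reducts to the input symbols. All arities are at most $r$. Every axiom has at most $r+1$ variables, so every bound has at most $r+1$ elements. Both templates therefore have parameter $r+1$.

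**Lemma 3.2.** *An instance maps homomorphically to $\mathbb A_{r,s}$ if and only if it has an expansion by $P_0,P_1,P_2$ that satisfies (A1)–(A4). The same holds for $\mathbb A^+_{r,s}$ and (A1)–(A5).*

*Proof.* Such an expansion embeds into the homogeneous structure, which gives a homomorphism. Conversely, given a homomorphism, define each $P_a$ as the preimage of the corresponding relation. The axioms hold because input symbols occur only in premises, and only positively. ∎

**Lemma 3.3.** *$\mathbb A_{r,s}$ has a binary polymorphism that is canonical with respect to $\operatorname{Aut}(\mathbb B_{r,s})$ and acts on types as a semilattice operation.*

*Proof.* Axioms (A1)–(A4) are Horn, so they hold in $\mathbb B_{r,s}^2$. Let $f$ be an embedding of this square into $\mathbb B_{r,s}$. An atomic formula holds for $f(\bar a,\bar b)$ exactly if it holds for both $\bar a$ and $\bar b$. Thus $f$ is a canonical polymorphism that acts on types by intersection. ∎

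For the upper bound we ground the axioms, as is common in Datalog evaluation (see, e.g., [FJKPW26]). The arity of the symbols $W_J^{i,a,c}$ is chosen so that the extra variable $y$ in (A2) does not raise the exponent.

**Proposition 3.4.** *$\operatorname{CSP}(\mathbb A^+_{r,s})$ reduces to 3-SAT in time $\tilde O(N^{r/s})$, and $\operatorname{CSP}(\mathbb A_{r,s})$ can be solved in time $\tilde O(N^{r/s})$.*

*Proof.* The premises of (A1) and (A2) each contain one input atom for every $J$. Every variable, including $y$, occurs in exactly $\binom{r-1}{s-1}$ of these atoms. Give each atom the weight $1/\binom{r-1}{s-1}$. The total weight is
$$\binom rs\Big/\binom{r-1}{s-1}=\frac rs .$$
By Theorem 2.2, we can list in time $\tilde O(N^{r/s})$ all assignments that satisfy the input atoms of one of these axioms. Each assignment yields a propositional clause in the variables $P_a(\bar x)$.

Call a tuple $\bar x$ *relevant* if it occurs in one of these clauses. For every relevant tuple, add the clauses given by the remaining axioms, omitting those whose input atom is false.

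An expansion as in Lemma 3.2 satisfies the resulting formula. Conversely, a satisfying assignment gives such an expansion when all hidden relations are made false on the other tuples. Every clause has at most three literals, and without (A5) every clause is Horn. ∎

## 4. Computing on the Hypercube

A *position* is an element $u\in\{0,1\}^t$. We identify it with a number below $2^t$, whose bits are $u_1,\dots,u_t$ from lowest to highest. Let $u\oplus e_k$ be $u$ with its $k$th bit flipped.

**Definition 4.1.** A *cube program* of dimension $t$ and table width $d\le t$ is a list of rules. It describes a propositional formula with a variable $\lambda(u)$ for every *label* $\lambda$ occurring in the rules and every position $u$. The rules and their clauses are as follows.

| Rule | Clauses |
|---|---|
| table, with $S\subseteq\{0,\dots,2^d-1\}$ | $\lambda(u)$ for all $u$ with $(u\bmod 2^d)\in S$ |
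| test | $\lambda(u)\Rightarrow\lambda'(u)$ for all $u$ with $u_k=b$ |
| conjunction | $\lambda(u)\wedge\lambda'(u)\Rightarrow\lambda''(u)$ for all $u$ |
| flip | $\lambda(u)\Rightarrow\lambda'(u\oplus e_k)$ for all $u$ |
| ban | $\neg\lambda(u)$ for all $u$ |
| choice | $\lambda(u)\vee\lambda'(u)$ for all $u$ |

The *length* of a program is its number of rules. A program is *Horn* if it has no choice rule.

**Theorem 4.2.** *Let $r>s\ge2$, and fix a machine, possibly nondeterministic, with running time $\tilde O(L^{r/s})$. From an input of length $L$ one can compute in time $\tilde O(L)$*

- *a number $h$ with $2^{sh}=\tilde O(L)$, and*
- *a cube program of dimension $rh$, table width $sh$ and length polylogarithmic in $L$,*

*such that the program is satisfiable if and only if the machine accepts the input. If the machine is deterministic, the program is Horn.*

The rest of this section proves the theorem.

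### 4.1. Reading Memory Once

We begin with a normal form that follows the single-use memory of [HKO23, Hea23].

A *process* with $T$ steps is given by two Boolean circuits and a bit string $z_0\dots z_{\ell-1}$. For each sequence $g$ of guess bits it produces states $\sigma_0,\dots,\sigma_T\in\{0,1\}^w$, starting from $\sigma_0=0^w$. At step $\tau<T$, the first circuit reads $(\tau,\sigma_\tau)$ and either requests one of $\sigma_0,\dots,\sigma_\tau$ by its index or makes no request. The second circuit $\delta$ computes
$$\sigma_{\tau+1}=\delta(\tau,\sigma_\tau,\sigma',z_\tau,g_\tau).$$
Here $\sigma'$ is the requested state, or $0^w$ if there was no request. The argument $z_\tau$ is ignored for $\tau\ge\ell$.

The process *reads once* if, for every $g$, no index is requested twice. It *accepts* if $\sigma_T$ begins with $1$ for some $g$.

**Lemma 4.3.** *Fix a machine with running time $\tilde O(L^q)$, where $q\ge1$ is rational. From an input of length $L$ one can compute in time $\tilde O(L)$ a process that reads once and accepts exactly if the machine does. It has $T=\tilde O(L^q)$ and $\ell=\tilde O(L)$, and its states and circuits have polylogarithmic size. For a deterministic machine it ignores $g$.*

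*Proof.* Let $\beta$ be the word length. Represent the memory by a binary tree of depth $\beta$ whose leaves contain the memory words. Subtrees that have never been accessed are omitted and stand for zeros. Every node is stored in a field of some state, and a pointer to the node is the index of that state. The current state also contains the program counter and working registers of the machine, a pointer to the root, and a buffer for $\beta+1$ nodes.

To access an address, follow its path from the root. Request each node on the path and copy it into the buffer, using blank nodes for missing ones. Read or modify the leaf. Then store new copies of these nodes in successive states, starting with the leaf. Each new inner node points to the child just stored and to its unchanged other child. Finally, update the root pointer.

Every requested node has now left the tree, so it is never requested again. We pad all accesses to the same number $O(\beta)$ of steps.

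The first $L$ accesses load the input. For this purpose, $z$ repeats each input bit as often as an access has steps. Afterwards, each instruction is simulated with a constant number of accesses, and guesses are taken from $g$. Once the machine halts, the process keeps the answer in the first bit of its state and makes no further requests.

A state has $O(\beta(\beta+\log T))$ bits. Each step manipulates only the current state, the requested state and the step number, so both circuits can be constructed in polylogarithmic time. ∎

### 4.2. Registers

We describe cube programs in terms of words. A *register program* has finitely many registers, each with a fixed positive word length. It generates facts of the form "$R$ holds the word $v$ at position $u$".

Two one-bit registers are filled in advance. At position $u$, the register $\mathsf{In}$ holds $z_{u\bmod 2^d}$, where $z$ is padded with zeros to length $2^d\ge\ell$, and $\mathsf{Guess}$ holds $g_u$. All other facts are generated by instructions of two kinds.

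- *Compute.* The instruction has source registers $R_1,\dots,R_j$ (possibly none), a target $R$, and a circuit. If the sources hold $v_1,\dots,v_j$ at $u$, and the circuit maps $(u,v_1,\dots,v_j)$ to $(1,v)$, then $R$ holds $v$ at $u$.
- *Move.* If $R$ holds $v$ at $u$, then $R'$ holds $v$ at $u\oplus e_k$.

Facts are never erased. The program is *conflict-free* for $g$ if no register comes to hold two different words at one position.

**Lemma 4.4.** *A register program can be translated into table, test, conjunction and flip rules, with a label $R_{i,b}$ for each register $R$, bit index $i$ and value $b$, so that the following holds. Suppose that the program is conflict-free for $g$, and add the unit clauses $\mathsf{Guess}_{1,g_u}(u)$. Then $R_{i,b}(u)$ is true in the least model exactly if $R$ holds at $u$ a word whose $i$th bit is $b$.*

*The number of rules is polynomial in $t$ and the size of the program. So is the time of the translation, apart from writing the tables.*

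*Proof.* We use two labels for every bit. Two tables fill $\mathsf{In}$, and a move becomes a set of flips.

For a compute instruction, assume that all gates have fan-in two, and introduce a label for each gate and each truth value. The input gates for $v_1,\dots,v_j$ use the labels of the sources. Those for the bits of $u$ are obtained from a full table by tests. Each row of the truth table of a gate becomes a conjunction.

For each source $R'$, introduce a label that is implied by $R'_{1,0}$ and by $R'_{1,1}$. Introduce a label *fire* that is implied by the conjunction of all these labels with the label saying that the first output is $1$. Finally, *fire* and the label of an output bit together imply the corresponding label of the target.

By induction on the generation of facts, the labels encoding each fact are derived. For the converse, make exactly these register labels true. Give a non-input gate its value at $u$ when both its inputs have values there, and define the other auxiliary labels by their stated meanings. This is unambiguous because there are no conflicts. If *fire* is true at $u$, then all sources hold words at $u$ and the instruction applies, so the target holds the output. Thus we have a model, and the least model contains no further register labels. ∎

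### 4.3. Routing

For positions $u,v$ and $0\le i\le t$, let $\operatorname{mix}_i(u,v)$ consist of the lowest $i$ bits of $v$ and the highest $t-i$ bits of $u$. A set of pairs $(u,v)$ is *spread* if every $\operatorname{mix}_i$ is injective on it.

The pairs $(u,u+1)$ with $u<2^t-1$ are spread, because the lowest $i$ bits of $u+1$ determine the lowest $i$ bits of $u$.

A *forward network* transports words, each carrying its destination, through $t$ stages with new registers. Stage $i$ compares the $i$th bit of the current position with that of the destination. If they agree, the word is copied to the next register. Otherwise it is copied to an auxiliary register and moved from there to the next register along dimension $i$. A *backward network* treats the bits in the order $t,\dots,1$. Each network has $O(t)$ instructions.

A word sent forward from $u$ to $v$ visits the positions $\operatorname{mix}_i(u,v)$. A word sent backward from $v$ to $u$ visits the same positions in reverse. Hence no conflict arises in a network that transports one word for each pair of a spread set.

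Let $\alpha_0,\dots,\alpha_{T-1}$ be pairwise distinct positions, called *addresses*. The *$j$-prefix* of a position consists of its highest $j$ bits. Let $\rho_j(\tau)$ be the number of $\tau'<\tau$ such that $\alpha_{\tau'}$ and $\alpha_\tau$ have the same $j$-prefix. Since the addresses are distinct, $\rho_j(\tau)<2^{t-j}$.

Let $p_j(\tau)$ be the position that has the $j$-prefix of $\alpha_\tau$ and whose remaining bits encode $\rho_j(\tau)$. Each map $p_j$ is injective, and
$$p_0(\tau)=\tau,\qquad p_t(\tau)=\alpha_\tau .$$
The route $p_0(\tau),\dots,p_t(\tau)$ does not depend on later addresses.

**Example 4.5.** Let $t=3$, and let the addresses be $100,000,110$, written with the highest bit first. The last address is the second one with prefix $1$ and the first one with prefix $11$. Its route is $010,101,110,110$.

**Lemma 4.6.** *Fix $j<t$ and $b\in\{0,1\}$. Let $\tau$ range over the indices for which the $(j+1)$st highest bit of $\alpha_\tau$ is $b$. Then the pairs $(p_j(\tau),p_{j+1}(\tau))$ are spread.*

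*Proof.* The two entries of a pair have the same $j$-prefix. So for $i\ge t-j$, the value of $\operatorname{mix}_i$ is $p_{j+1}(\tau)$, which determines $\tau$.

Let $i<t-j$, and suppose that $\tau<\tau'$ give the same value. Then $p_j(\tau)$ and $p_j(\tau')$ agree in their highest $t-i$ bits. Hence the two addresses have the same $j$-prefix, and $\rho_j(\tau')-\rho_j(\tau)<2^i$. By the choice of $b$, they also have the same $(j+1)$-prefix. Therefore
$$0<\rho_{j+1}(\tau')-\rho_{j+1}(\tau)\le\rho_j(\tau')-\rho_j(\tau)<2^i .$$
So $p_{j+1}(\tau)$ and $p_{j+1}(\tau')$ differ in their lowest $i$ bits, a contradiction. ∎

### 4.4. The Simulation

*Proof of Theorem 4.2.* Take the process from Lemma 4.3. Let $h\geq1$ be least with $2^{sh}\ge\ell$ and $2^{rh-1}>T$. Then $2^{sh}=O(\ell+T^{s/r})=\tilde O(L)$. Put $t=rh$ and $d=sh$.

Let $\alpha_\tau$ be the index requested at step $\tau$, or $2^{t-1}+\tau$ if there is no request. For every $g$ these addresses are pairwise distinct. Put $\sigma_u=0^w$ for $u\ge2^{t-1}$, so that step $\tau$ always reads $\sigma_{\alpha_\tau}$.

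The register program keeps the states in $\mathsf{Mem}$. Requests travel through $\mathsf{Fwd}_0,\dots,\mathsf{Fwd}_t$ and return through $\mathsf{Ret}_t,\dots,\mathsf{Ret}_0$. The counters $\mathsf{Cnt}_j$, for $j<t$, determine their routes. Each use of "send" below has its own networks, with a separate network for each $j$. Packets also use a separate network for each value of $b$.

1. $\mathsf{Mem}$ holds $0^w$ at $0$ and at every $u\ge2^{t-1}$. The register $\mathsf{Cnt}_j$ holds $0$ at every multiple of $2^{t-j}$.

2. If $\mathsf{Mem}$ holds $\sigma$ at $\tau<T$, then $\mathsf{Fwd}_0$ holds a *packet* at $\tau$. It contains $\sigma$, the address computed from $(\tau,\sigma)$, and a route that so far consists of $\tau$.

3. Suppose that $\mathsf{Fwd}_j$ holds a packet at $u$ and $\mathsf{Cnt}_j$ holds $\kappa$ at $u$. Let $b$ be the $(j+1)$st highest bit of the address, and let $\rho=u\bmod 2^{t-j}$. Let $v$ consist of the $(j+1)$-prefix of the address, followed by $\kappa$ if $b=1$ and by $\rho-\kappa$ if $b=0$. Append $v$ to the route and send the packet forward to $\mathsf{Fwd}_{j+1}$ at $v$. If $\rho<2^{t-j}-1$, also send $\kappa+b$ forward to $\mathsf{Cnt}_j$ at $u+1$.

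4. If $\mathsf{Fwd}_t$ holds a packet and $\mathsf{Mem}$ holds $\sigma'$ at the same position, then $\mathsf{Ret}_t$ holds there the packet with $\sigma'$ attached.

5. Send each packet in $\mathsf{Ret}_{j+1}$ backward to $\mathsf{Ret}_j$, at the position that its route records for level $j$. The bit $b$ is as in 3.

6. If $\mathsf{Ret}_0$ holds at $\tau$ a packet containing $\sigma$ and $\sigma'$, compute $\delta(\tau,\sigma,\sigma',z_\tau,g_\tau)$ using $\mathsf{In}$ and $\mathsf{Guess}$. Send the result forward to $\mathsf{Mem}$ at $\tau+1$.

7. If $\mathsf{Mem}$ holds at $T$ a word beginning with $0$, then the one-bit register $\mathsf{Rej}$ holds $1$ at $T$.

There are $O(t^2)$ instructions, with words and circuits of polylogarithmic size.

Fix $g$. We claim that the program generates exactly the following facts, besides those for $\mathsf{In}$ and $\mathsf{Guess}$.

- $\mathsf{Mem}$ holds $\sigma_u$ at $u$, for $u\le T$ and for $u\ge2^{t-1}$.
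- For $\tau<T$, the registers $\mathsf{Fwd}_j$ and $\mathsf{Ret}_j$ hold the packet of step $\tau$ at $p_j(\tau)$. In $\mathsf{Fwd}_j$ its route is $p_0(\tau),\dots,p_j(\tau)$. In $\mathsf{Ret}_j$ it has the full route and carries $\sigma_{\alpha_\tau}$.
- Suppose that $\rho<2^{t-j}$ and that at least $\rho$ addresses have the $j$-prefix $\pi$. At the position consisting of $\pi$ followed by $\rho$, the register $\mathsf{Cnt}_j$ holds the number of addresses with next bit $1$ among the first $\rho$ of them.
- The networks hold these words along the paths described in Section 4.3.
- $\mathsf{Rej}$ holds $1$ at $T$ if $\sigma_T$ begins with $0$.

This set of facts is closed under the instructions. For instruction 3, the description of the counters gives $v=p_{j+1}(\tau)$ and shows that $\kappa+b$ is the next counter value. For the other instructions it follows directly from the definitions.

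The set has no conflicts. Indeed, the maps $p_j$ are injective, the pairs $(u,u+1)$ are spread, and Lemma 4.6 covers the networks for packets. So the program is conflict-free and generates no other facts.

We show that all these facts are generated, by induction on $\tau$. Suppose that the facts for all steps before $\tau$ have been generated, including $\sigma_0,\dots,\sigma_\tau$ in $\mathsf{Mem}$. At every level, the counter needed by the packet of step $\tau$ is available. It comes either from instruction 1 or from the preceding packet with the same prefix. So the packet reaches $\alpha_\tau$. Since $\alpha_\tau\le\tau$ or $\alpha_\tau\ge2^{t-1}$, it finds $\sigma_{\alpha_\tau}$ there. It then returns and produces $\sigma_{\tau+1}$. This proves the claim.

Translate the program by Lemma 4.4, and ban the label $\mathsf{Rej}_{1,1}$. For a deterministic machine, assert $\mathsf{Guess}_{1,0}$ everywhere by a table. Otherwise add the choice rule $\mathsf{Guess}_{1,0}(u)\vee\mathsf{Guess}_{1,1}(u)$.

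If the process accepts with $g$, then the least model for $g$ respects the ban. Conversely, every model of the cube program contains the unit clauses for some $g$, and hence the least model for that $g$. The ban then shows that the process accepts. Each of the polylogarithmically many tables has size $\tilde O(L)$, which gives the time bound. ∎

## 5. From Cube Programs to Instances

A cube program of dimension $rh$ speaks about $2^{rh}$ positions. We now encode it by an instance with only about $2^{sh}$ constraints.

**Proposition 5.1.** *From a cube program of dimension $rh$, table width $sh$ and length $K\geq1$ one can compute, in time $(Kh)^{O(1)}2^{sh}$, an instance with $O(K2^h)$ variables that maps to $\mathbb A^+_{r,s}$ exactly if the program is satisfiable. If the program is Horn, the same equivalence holds for $\mathbb A_{r,s}$.*

*Proof.* We first bring the program into a form that matches the axioms. Use propositional variables $(\lambda,a,u)$ with $a\in\{0,1,2\}$, where $(\lambda,0,u)$ replaces $\lambda(u)$. Impose
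$$(\lambda,1,u)\wedge(\lambda,2,u)\Rightarrow(\lambda,0,u)\tag{$*$}$$
for all $\lambda$ and $u$. Besides tables and bans, allow three kinds of rules.

- A *link* $(\lambda,a)\to(\mu,c)$, with $\lambda\ne\mu$, has the clauses $(\lambda,a,u)\Rightarrow(\mu,c,u)$. It may carry a *guard* $u_k=b$ that restricts the positions $u$.
- A *setter* at $\mu$ has the clauses $(\mu,0,u)\Rightarrow(\mu,0,u[k\leftarrow b])$, for fixed $k$ and $b$.
- A *split* at $\mu$ has the clauses $(\mu,0,u)\Rightarrow(\mu,1,u)\vee(\mu,2,u)$.

Replace the other rules of Definition 4.1 as follows, with new labels $\mu,\mu_0,\mu_1$ for each rule.

- A test becomes a link $(\lambda,0)\to(\mu,0)$ with guard $u_k=b$, and a link $(\mu,0)\to(\lambda',0)$.
- A conjunction becomes the links $(\lambda,0)\to(\mu,1)$, $(\lambda',0)\to(\mu,2)$ and $(\mu,0)\to(\lambda'',0)$.
- A flip becomes three rules for each $b\in\{0,1\}$. These are a link $(\lambda,0)\to(\mu_b,0)$ with guard $u_k=b$, a setter at $\mu_b$ that sets bit $k$ to $1-b$, and a link $(\mu_b,0)\to(\lambda',0)$ with guard $u_k=1-b$.
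- A choice becomes a full table for $\mu$, a split at $\mu$, and the links $(\mu,1)\to(\lambda,0)$ and $(\mu,2)\to(\lambda',0)$.

In each case, an assignment satisfies the old rule exactly if it extends to one that satisfies the new rules and $(*)$. For old labels, the variables with $a\ne0$ can be made false. The new system has $O(K)$ rules and a set $\Lambda$ of $O(K)$ labels. It has at most one link with any given source and target.

**The variables.** Cut each position $u$ into blocks $u^1,\dots,u^r$ of $h$ bits, starting with the lowest. The variables of the instance form the disjoint union of
$$X_1=\Lambda\times\{0,1\}^h\qquad\text{and}\qquad X_i=\{i\}\times\{0,1\}^h\quad(2\le i\le r).$$
Identify $(\lambda,u)$ with the tuple $\bar x=((\lambda,u^1),(2,u^2),\dots,(r,u^r))$ in $\Omega=X_1\times\dots\times X_r$. Identify $(\lambda,a,u)$ with $P_a(\bar x)$.

**The constraints.** Let $G_J=\prod_{j\in J}X_j$, and let $I_J=G_J$ for $J\ne[s]$. Let $I_{[s]}$ consist of the projections of the tuples asserted by tables. Whether a table asserts a tuple depends only on the first $s$ coordinates. So the premise of (A1) holds exactly for the asserted tuples. Let $E$ and $D$ consist of the elements of $X_1$ whose labels have a ban and a split, respectively.

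Let $H^{i,a,c}\subseteq\Omega\times X_i$ consist of the pairs $(\bar x,y)$ for which
$$P_a(\bar x)\Rightarrow P_c(\bar x[i\leftarrow y])$$
is either a clause of a link, with $i=1$, or a clause of a setter whose bit lies in block $i$. For $J\ni i$, let $W^{i,a,c}_J$ be the projection of $H^{i,a,c}$ to $(\bar x_J,y)$.

**Claim.** *The input atoms of (A2) hold for $(\bar x,y)$ if and only if $(\bar x,y)\in H^{i,a,c}$.*

Members of $H^{i,a,c}$ satisfy the atoms by definition. Conversely, the atoms force $\bar x\in\Omega$ and $y\in X_i$. Once $x_i$ and $y$ are fixed, membership in $H^{i,a,c}$ depends on at most one further coordinate:

- If $i\ne1$, only setters are involved, and we need only the label in $x_1$.
- If $i=1$ and the labels of $x_1$ and $y$ differ, at most one link is involved. We need only the block containing its guard, if it has one.
- If $i=1$ and the labels agree, only setters are involved, and no further coordinate is needed.

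Since $s\ge2$, some $J$ contains both $i$ and this further coordinate. The atom $W_J^{i,a,c}(\bar x_J,y)$ provides a member of $H^{i,a,c}$ that agrees with $(\bar x,y)$ on all coordinates that matter. This proves the claim.

Thus, on $\Omega$, the axioms (A1)–(A5) express respectively the tables, the links and setters, the clauses $(*)$, the bans, and the splits. Making the hidden relations false outside $\Omega$ satisfies all remaining instances of the axioms. Lemma 3.2 now gives the equivalence. For a Horn program the relation $D$ is empty, so (A5) is vacuous.

Each $G_J$ has $O(K2^{sh})$ tuples. To list $W_J^{i,a,c}$, go through the applicable rules and the tuples $\bar x_J\in G_J$. Check the label and the guard of the rule as far as they are visible in $\bar x_J$. The value $y$ is determined by $x_i$ and the rule. This takes the claimed time. ∎

## 6. The Cost of Reductions to the Finite

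### 6.1. Upper Bounds

The following is a more economical form of the reduction in [BM18], with essentially the same proof; see also [MNPW21].

**Proposition 6.1.** *Let $m\ge3$. Let $\mathbb B$ be homogeneous, with relations of arity less than $m$ and bounds of size at most $m$. Let $\mathbb A$ be a reduct of $\mathbb B$, with relations of any arities. Then $\operatorname{CSP}(\mathbb A)$ reduces in time $\tilde O(N+n^m)$ to the CSP of a finite structure $\mathbb T$ on the types of $(m-1)$-tuples. Every canonical polymorphism of $\mathbb A$ acts as a polymorphism of $\mathbb T$.*

*Proof.* The *profile* of a tuple $(b_1,\dots,b_j)$ lists the types of $(b_{\iota(1)},\dots,b_{\iota(m-1)})$ for all maps $\iota\colon[m-1]\to[j]$. For every relation $R$ of $\mathbb A$, and for $R=B^m$, let $\mathbb T$ have the relation consisting of the profiles of tuples in $R$. Canonical polymorphisms preserve these relations.

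Given an instance, add the constraint $B^m$ on all $m$-tuples of variables. Take the $(m-1)$-tuples of variables as new variables, and replace every constraint by the corresponding constraint on profiles. A solution of the old instance gives a solution of the new one.

Conversely, a solution of the new instance gives a truth value to every atomic formula of $\mathbb B$ on the old variables. To find it, pad the arguments of the formula to length $m-1$ by repeating the last one, and consult the type assigned to that tuple. On any $m$ variables, these truth values agree with those of some tuple in $\mathbb B$.

Since $m\ge3$ and all arities are less than $m$, the true equalities form an equivalence relation that is compatible with all relations. The quotient contains no bound, so it embeds into $\mathbb B$. The image of the scope of a constraint $R$ has the type of a tuple in $R$, and hence lies in $R$ by homogeneity. ∎

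**Corollary 6.2.** *Let $\mathbb A$ be a reduct of a unary structure that lies on the tractable side of [BM18, Theorem 6.1], that is, its model-complete core has a Siggers polymorphism modulo endomorphisms. Then $\operatorname{CSP}(\mathbb A)$ can be solved in time $\tilde O(N^{18})$.*

*Proof.* By [BM18, Section 6], some expansion $\mathbb C$ of the core by finitely many constants has two properties. It is a reduct of a unary structure whose relations partition the domain into singletons and infinite sets. It also has a polymorphism that is canonical for this unary structure and acts on types as a Siggers operation.

The unary structure is homogeneous and has bounds of size at most two. Apply Proposition 6.1 to $\mathbb C$ with $m=3$, and then apply Theorem 2.3. This solves $\operatorname{CSP}(\mathbb C)$, of which $\operatorname{CSP}(\mathbb A)$ is a subproblem. ∎

### 6.2. Lower Bounds

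Theorem 4.2 and Proposition 5.1 together give the following.

**Theorem 6.3.** *Let $r>s\ge2$. Every language decidable in time $\tilde O(L^{r/s})$ reduces to $\operatorname{CSP}(\mathbb A_{r,s})$ in time $\tilde O(L)$, by a reduction whose instances have $n=\tilde O(L^{1/s})$ variables. The same holds for nondeterministic time $\tilde O(L^{r/s})$ and $\operatorname{CSP}(\mathbb A^+_{r,s})$.*

We can now prove the theorems from the introduction.

*Proof of Theorem 1.1.* Write $q=r/s$ with $s\ge2$, not necessarily in lowest terms. Put $\mathbb A_q=\mathbb A_{r,s}$ and $\mathbb B_q=\mathbb B_{r,s}$. The first three items are Lemma 3.3, Proposition 3.4 and Theorem 6.3.

Suppose that an algorithm solves $\operatorname{CSP}(\mathbb A_q)$ in time $O(N^{q-\varepsilon})$. By the third item, every language decidable in time $\tilde O(L^q)$ is then decidable in time $\tilde O(L+L^{q-\varepsilon})$. This contradicts Theorem 2.1. ∎

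*Proof of Theorem 1.2.* With $r,s$ as above, put $\mathbb A_q^+=\mathbb A^+_{r,s}$. Proposition 3.4 gives the reduction to 3-SAT. Theorem 6.3, applied to 3-SAT, gives NP-hardness.

A solution to an instance of a finite-domain CSP can be guessed and checked in quasilinear time. A reduction with running time $O(N^{q-\varepsilon})$, combined with Theorem 6.3, would therefore put all of nondeterministic time $\tilde O(L^q)$ into nondeterministic time $\tilde O(L+L^{q-\varepsilon})$. This contradicts Theorem 2.1. ∎

*Proof of Theorem 1.3.* The upper bounds follow from Proposition 6.1. In the second item, the structure $\mathbb T$ has a semilattice polymorphism, so its CSP can be solved in linear time.

For the lower bounds, take $\mathbb A^+_{m-1,2}$ and $\mathbb A_{m-1,2}$, respectively. Both have parameter $m$, and Lemma 3.3 applies to the second. The instances from Theorem 6.3 have $N=\tilde O(L)$ and $n=\tilde O(L^{1/2})$. Assuming without loss of generality that $\varepsilon<1$, we get
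$$N+n^{m-1-\varepsilon}=\tilde O\big(L^{(m-1-\varepsilon)/2}\big).$$
The exponent is smaller than $(m-1)/2$, so the two preceding arguments again contradict Theorem 2.1. ∎

Finally, we record what follows about reductions from the tractable templates $\mathbb A_q$.

**Corollary 6.4.** *Let $p>1$ be rational.*

1. *If $\operatorname{CSP}(\mathbb A_q)$ has a Turing reduction with running time $\tilde O(N^p)$ to the CSP of a finite structure with a Taylor polymorphism, then $p\ge q/6$.*
2. *Each of the problems $\operatorname{CSP}(\mathbb A_q)$ reduces in time $\tilde O(N^p)$ to some finite-domain CSP if and only if P is contained in nondeterministic time $\tilde O(L^p)$. This containment would imply $\mathrm P\ne\mathrm{NP}$.*

*Proof.* For the first item, the queries have total length $\tilde O(N^p)$. By Theorem 2.3 they can all be answered in time $\tilde O(N^{6p})$. Now apply Theorem 1.1(4).

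For the second item, every language in P reduces in time $\tilde O(L)$ to some $\operatorname{CSP}(\mathbb A_q)$. So the reductions imply the containment. Conversely, the containment and Theorem 6.3 give a quasilinear reduction from each $\operatorname{CSP}(\mathbb A_q)$ to $\operatorname{CSP}(\mathbb A_p^+)$, which reduces to 3-SAT in time $\tilde O(N^p)$. By Theorem 2.1, NP is not contained in nondeterministic time $\tilde O(L^p)$, which gives the last statement. ∎

## 7. Future Work

Theorem 1.3 leaves a gap between the exponents $m-1$ and $m$. Every CSP with parameter $m$ can be solved with $\tilde O(N+n^{m-1})$ bits of memory, by trying all assignments in Proposition 6.1. A larger exponent in the lower bound for algorithms would thus separate time from space polynomially on random access machines. For the same reason, our method does not give unbounded exponents when the arity of the homogeneous structure is bounded. Our lower bounds also do not cover randomised algorithms.

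Reducts of unary structures have a common exponent on their tractable side, while reducts of structures with free amalgamation do not. It would be interesting to know what happens for finite-signature templates definable with equality atoms, one of the extensions proposed in [BM18]. We also do not know whether the CSP of a reduct of a finitely bounded homogeneous structure can have an irrational time exponent.
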